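# OPERATOR MULTIPLICATIONS IN INVERSION-FREE NEWTON PROCESSES AT THE LIMIT OF THE KANTOROVICH CONDITION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An error estimate may be sharp for one iterative process and yet leave much room for another process built from the same material. We examine this possibility for the inversion-free modification of Newton's method

$$G'=(2-Gf'(x))\,G,\qquad x'=x-G'f(x). \tag{1}$$

The first formula is Schulz's iteration [13], and the combination is due to Ulm [14]. It was studied in [2], [6], and in other versions or under other hypotheses in [1], [5]. Potra and Pták [11] determined its rate of convergence and obtained estimates which are attained at every step. The expensive part of (1) is the pair of operator multiplications in the first formula. This note determines how many such multiplications the hypotheses of [11] really demand when the inequality of Kantorovich type among them is an equality, or nearly so.

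Fix numbers $0\le e_0<1$, $g_0>0$, $r_0>0$ with $(1-e_0^2)^2\ge 2g_0r_0$, and put

$$\xi_0=(1-e_0^2)/g_0,\qquad a=(\xi_0^2-2r_0/g_0)^{1/2}.$$

Let $X,Y$ be real Banach spaces, $x_0\in X$, $G\in B(Y,X)$. Let $f$, with values in $Y$, be Fréchet differentiable near the closed ball of radius $\xi_0$ about $x_0$, and let $k$ be a Lipschitz constant of $f'$ on this ball. We call $(f,x_0,G)$ *admissible* if, with $H=(2-Gf'(x_0))G$,

$$|1-Gf'(x_0)|\le e_0,\qquad k|H|\le g_0,\qquad |Hf(x_0)|\le r_0. \tag{2}$$

These are the hypotheses of [11, Theorem 3.2], except that for $a>0$ our ball has radius $\xi_0$ in place of $\xi_0-a$. (The radius printed there contains a superfluous term; we read it as $\xi_0-a$, the value of the estimate function.) The equation $Gf(x)=0$ has exactly one solution $x_*$ with $|x_*-x_0|\le\xi_0-a$.

In the *limiting case* $a=0$, Lemma 3.1 of [11] shows that a step of (1) replaces the parameter $e$ by $(1+e^4)/2$ and multiplies the sharp error bound by $(1+e^2)/2$. Hence $e$ tends to the real root of $e^3+e^2+e=1$, and the factor tends to $0.647\ldots$. Each binary digit of $x_*$ therefore costs asymptotically $3.19\ldots$ multiplications.

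To compare (1) with its competitors, we mean by a *process* a finite sequence of operations which starts from $x_0$, $G$ and the identity operator. Each operation uses objects already obtained and is of one of three kinds.

- A *free operation* is a linear combination of vectors or of operators, or an evaluation of $f'$.
- A *vector operation* is an evaluation of $f$, or the application of an operator to a vector.
- A *multiplication* is the composition of two operators.

Adjoints and access to coordinates are not provided. For the error $2^{-n}\xi_0$ in the limiting case, with $n$ large, we prove the following.

(a) For every $\delta>0$ there is a process with at most $(1+\delta)n$ multiplications, at most $(1+\delta)n$ evaluations each of $f$ and $f'$, and $O_\delta(n)$ vector operations.

(b) The term $\delta$ cannot be removed. For one quadratic mapping in $\ell^1$, every process with at most $pn$ vector operations needs at least $(1+1/(3p+2))\,n$ multiplications, however its coefficients are chosen.

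(c) If $V\le2^n$ vector operations are allowed and $V/n\to\infty$, the least number of multiplications in the worst case is $n-\log_2V+o(n)$.

Thus, as long as $V=2^{o(n)}$, one multiplication per digit is asymptotically enough if and only if the number of vector operations per digit tends to infinity. For small $a>0$ the same holds for reaching the error $a$, with $n=\log_2(\xi_0/a)$.

The closest earlier work on the number of multiplications concerns linear equations. For $K$ terms of the Neumann series, Schulz's iteration needs about $2\log_2K$ multiplications. Dimitrov and Coelho [4] reduced the factor to $1.70$. Sao [12] reduced it to $1.58$, and to $1.54$ with a kernel found numerically. Inserted in the scheme of Section 3, these methods would give the same factors per digit.

The term $n-\log_2V$ in (c) reflects the familiar fact that a multiplication at most doubles a degree; compare [7]. The excess in (b) is of a different nature, since by 2.2 it has no counterpart for linear equations. Its proof combines the method of bounding the supports of iterates, familiar from [8], with the description of Newton's iteration by trees [3], [10].

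Our algorithm starts from the following remark. Schulz's iteration forms the powers $z^{2^j}$ and multiplies together the factors $1+z^{2^j}$, and each task takes half of the work. We damp the squaring slightly; scaled Schulz steps occur, for another purpose, in [9]. At any given point of the unit disc, the damped powers stay near $1$, wander for a short time, and then stay near $0$. A product of factors taken far apart in this sequence is therefore almost a *linear* function of them, and linear combinations are free. The identity which measures the error is this.

**1.1.** *Let $c,a_0,\dots,a_{d-1}$ be complex numbers, $m=1+c$ and $A_i=\prod_{l<i}(1+ca_l)$. Then*

$$1+c\sum_{i<d}m^ia_i-A_d=c^2\sum_{l<i<d}m^{i-l-1}(1-a_l)\,a_i\,A_l .$$

Proof. We have $A_d=1+c\sum_{i<d}a_iA_i$ and $mA_l-A_{l+1}=c(1-a_l)A_l$. The second relation gives $m^i-A_i=c\sum_{l<i}m^{i-l-1}(1-a_l)A_l$. ∎

## 2. APPROXIMATE INVERSES

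For an integer $h\ge2$ put

$$\epsilon=1/h,\qquad c=1-\epsilon,\qquad m=1+c,\qquad \varphi(z)=\epsilon z+cz^2 .$$

Write $z_0=z$ and $z_{j+1}=\varphi(z_j)$. Since $1-\varphi(z)=(1-z)(1+cz)$, we have

$$(1-z)\prod_{j<h}(1+cz_j)=1-z_h. \tag{3}$$

**2.1.** *If $|z|<1$, then for $j\ge0$ and $l\ge1$*

$$|z_j|\le\frac{m^{-j}}{1-|z|},\qquad |(1-z_j)\,z_{j+l}|\le(3h)^{1/2}\,m^{-l/2}.$$

Proof. For $0\le t<1$,

$$\frac{\varphi(t)}{1-\varphi(t)}=\frac t{1-t}\Bigl(1-\frac c{1+ct}\Bigr)\le\frac1m\,\frac t{1-t}.$$

Hence the iterates satisfy $\varphi^{(j)}(t)\le m^{-j}/(1-t)$. As $|\varphi(z)|\le\varphi(|z|)$ and $\varphi$ increases on $[0,1]$, the first estimate follows.

The identity $|\epsilon+cz|^2=\epsilon+c|z|^2-\epsilon c|1-z|^2$ gives both

$$|\varphi(z)|^2\le\varphi(|z|^2)\qquad\text{and}\qquad|\varphi(z)|^2\le1-\epsilon c|1-z|^2 .$$

Therefore

$$|z_{j+l}|^2\le\varphi^{(l-1)}(|z_{j+1}|^2)\le\frac{m^{1-l}}{1-|z_{j+1}|^2}\le\frac{m^{1-l}}{\epsilon c\,|1-z_j|^2}.$$

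It remains to note that $m/(\epsilon c)\le3h$. ∎

**2.2.** *Let $l\ge1$ and $\nu\ge\max(l,2)$ be integers. There is a real polynomial $P$, which can be evaluated with at most $l+O(\log\nu)$ multiplications, such that*

$$|1-P(E)(1-E)|\le2^{-\nu}$$

*for every operator $E$ on a Banach space with $|E|\le1-2^{-l}$. The implied constant is absolute.*

Proof. Take $h=l+4$. Let $L$ be the least integer for which $\theta=m^{-L/2}$ satisfies $42h^{5/2}\theta\le1$; then $L=O(\log h)$. Define

$$A=\prod_{j<h}(1+cz_j),\qquad B_r=1+c\sum_{i\ge0,\ r+iL<h}m^iz_{r+iL},\qquad B=\prod_{r=0}^{L-1}B_r .$$

The polynomials $z_1,\dots,z_{h-1}$ cost $h-1$ multiplications, the $B_r$ cost none, and $B$ costs at most $L-1$ more.

We compare $B$ with $A$ at a point $|z|<1$. Fix $r$, and let $a_0,\dots,a_{d-1}$ be the numbers $z_{r+iL}$ which occur in $B_r$. With $\kappa=(3h)^{1/2}$, 2.1 gives

$$|(1-a_i)a_{i+j}|\le\kappa\theta^j\qquad(j\ge1). \tag{4}$$

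Since $m\theta\le\frac12$, it follows from 1.1 that

$$|B_r-A_d|\le2\kappa\theta\sum_{i<d}|A_i| .$$

We claim that $|A_d|\ge\frac12\epsilon|A_i|$ for each $i<d$. Consider the factors $1+ca_j$ with $j\ge i$. As long as $\operatorname{Re}a_j\ge0$, they have modulus at least $1$. The first one with $\operatorname{Re}a_j<0$, if there is one, has modulus at least $\epsilon$. For this $j$ we have $|1-a_j|>1$, so by (4) the product of all later factors has modulus at least $1-\kappa\theta/(1-\theta)\ge\frac12$. This proves the claim.

Consequently $|B_r/A_d-1|\le4\kappa\theta hd$. As $r$ varies, the numbers $d$ add up to $h$ and the product of the $A_d$ is $A$. Since $4\kappa\theta h^2\le\frac16$, we obtain

$$|B/A-1|\le\exp\tfrac16-1<\tfrac15 .$$

Now let $|z|\le\rho=1-2^{-l-1}$. Bernoulli's inequality gives $m^h\ge2^{h-1}$, so that $|z_h|\le\frac14$ by 2.1. By (3), the polynomial

$$q=1-(1-z)B=z_h+(1-z_h)(1-B/A)$$

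satisfies $|q|\le\frac12$ on this disc.

Apply to $B$ the substitution $B\mapsto B(2-(1-z)B)$ a total of $t$ times, where $t$ is the least integer with $2^t\ge l+1+\nu$. This costs $2t$ multiplications and yields a polynomial $P$ with $1-(1-z)P=q^{2^t}$. By Cauchy's inequalities, the coefficient of $z^i$ in $q^{2^t}$ has modulus at most $2^{-2^t}\rho^{-i}$. Hence

$$|q(E)^{2^t}|\le\frac{2^{-2^t}}{1-|E|/\rho}\le2^{\,l+1-2^t}\le2^{-\nu}.\qquad∎$$

In particular, a linear equation $x=b+Ex$ with $|E|\le1-2^{-n}$ can be solved with relative error $2^{-n}$ by $n+O(\log n)$ multiplications and a single vector operation.

## 3. THE ALGORITHM

The residual furnished by 2.2 is small in norm, but its coefficients need not be nonnegative. The majorization of [11] leaves no margin for such errors when $a=0$. We shall therefore follow a curve of regular solutions, which corrects the errors as they arise.

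Let $(f,x_0,G)$ be admissible and put $F(x)=g_0Hf(x_0+x/g_0)$. In the new variable all lengths, including $\xi_0$ and $a$, are multiplied by $g_0$. We keep their names in 3.1, in 3.2 and in the proof of 3.3. Then $F'$ has Lipschitz constant $1$ and, since $1-Hf'(x_0)=(1-Gf'(x_0))^2$,

$$|F(0)|\le\tfrac12(\xi_0^2-a^2),\qquad |1-F'(x)|\le1-\xi_0+|x|\quad(|x|\le\xi_0). \tag{5}$$

The operator $2-Gf'(x_0)$ is invertible, so the zeros of $F$ correspond to those of $Gf$. Once $H$ has been formed, evaluating $F$ or applying $F'(x)$ to a vector takes two vector operations. Forming the operator $F'(x)$ takes one multiplication. For $a\le\xi\le\xi_0$ put

$$F_\xi(x)=F(x)-\frac{\xi^2-a^2}{\xi_0^2-a^2}\,F(0).$$

**3.1.** *The mapping $F_\xi$ has exactly one zero $y(\xi)$ in the ball $|x|\le\xi_0-\xi$. We have $y(\xi_0)=0$, $y(a)=x_*$ and $|y(\xi)-y(\xi')|\le|\xi-\xi'|$.*

Proof. Let $\xi>0$ and $t=\xi_0-\xi$. For $|x|\le t$, (5) gives

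$$|x-F_\xi(x)|\le\tfrac12(\xi_0^2-\xi^2)+(1-\xi_0)t+\tfrac12t^2=t .$$

Thus $x\mapsto x-F_\xi(x)$ maps the ball into itself, and it is a contraction with constant $1-\xi$.

If $|x|\le\xi_0-\xi$ and $|x'|\le\xi_0-\xi'$, integration of (5) along the segment yields

$$|F(x)-F(x')|\ge\tfrac12(\xi+\xi')\,|x-x'| .$$

For zeros of $F_\xi$ and $F_{\xi'}$ the left side is at most $\frac12|\xi^2-\xi'^2|$, which proves the Lipschitz estimate. If $a=0$, this estimate shows that $\lim_{\xi\to0}y(\xi)$ exists and is the only zero of $F$ in $|x|\le\xi_0$. ∎

Fix an integer $s\ge2$ and put $\beta=4^{-s-2}$. In the manner of nondiscrete induction, for positive $\xi\in[a,\xi_0]$ we let $M(\xi)$ be the set of pairs $[x,R]\in X\times B(X)$ such that

$$|x-y(\xi)|\le\beta\xi,\qquad|1-RF'(x)|\le\beta .$$

**3.2.** *Let $[x,R]\in M(\xi)$, and let $\xi'=\sigma\xi\ge a$, where $2^{-s}\le\sigma\le1$. Then a pair $[x',R']\in M(\xi')$ can be obtained as follows.*

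1° *The point $x'$ requires no multiplication, $O(s^22^s)$ vector operations, and $\log_2(1/\sigma)+O(\log s)$ evaluations each of $f$ and $f'$.*

2° *The operator $R'$ then requires one evaluation of $f'$ and $\log_2(1/\sigma)+O(\log s)$ multiplications.*

Proof. Put

$$\Phi=RF_{\xi'},\qquad g=\frac{1+\beta}{(1-\beta)\xi},\qquad u_0=\frac{1-\beta}g,\qquad b=\frac{\xi'}2,\qquad\psi(u)=\frac g2(u^2-b^2).$$

Then $1\le g\xi\le2$ and $(1-3\beta)\xi\le u_0\le(1-\beta)\xi$.

Since $|x|\le\xi_0-(1-\beta)\xi$, (5) gives $|F'(x)^{-1}|\le1/((1-\beta)\xi)$. Hence $|R|\le g$, and $\Phi'$ has Lipschitz constant $g$. The ball $|z-x|\le u_0-b$ lies in $|z|\le\xi_0$, and on it

$$|1-\Phi'(z)|\le1-g\,(u_0-|z-x|). \tag{6}$$

This ball contains $y(\xi')$, because $|y(\xi')-x|\le\xi-\xi'+\beta\xi$ and $4\beta\le\sigma/2$.

Next,

$$|RF_\xi(x)|=|R(F(x)-F(y(\xi)))|\le(1+\beta)\beta\xi+\tfrac12g\beta^2\xi^2\le2\beta g\xi^2 .$$

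Using $10\beta\le\frac34\sigma^2$ and $u_0^2\ge(1-6\beta)\xi^2$, we get

$$|\Phi(x)|\le\tfrac12g\,(\xi^2-\xi'^2+4\beta\xi^2)\le\psi(u_0).$$

Let $K$ be a positive integer, to be chosen below. Starting from $p_0=x$, define

$$E_j=1-\Phi'(p_j),\qquad p_{j+1}=p_j-\sum_{i<K}E_j^i\,\Phi(p_j).$$

The sum is computed by $O(K)$ vector operations, without forming $E_j$. Define also

$$\omega_j=(1-gu_j)^K,\qquad d_j=\frac{(1-\omega_j)\,\psi(u_j)}{gu_j},\qquad u_{j+1}=u_j-d_j .$$

A direct computation gives

$$u_{j+1}\mp b=\frac{(u_j\mp b)^2+\omega_j(u_j^2-b^2)}{2u_j}, \tag{7}$$

so that $b\le u_{j+1}\le u_j$. We claim that

$$|p_j-x|\le u_0-u_j,\qquad|\Phi(p_j)|\le\psi(u_j). \tag{8}$$

Suppose this is true for $j$. Then $|E_j|\le1-gu_j$ by (6), whence $|p_{j+1}-p_j|\le d_j$. Since $\Phi(p_j)+\Phi'(p_j)(p_{j+1}-p_j)=E_j^K\Phi(p_j)$, we have

$$|\Phi(p_{j+1})|\le\omega_j\psi(u_j)+\tfrac12gd_j^2=\psi(u_{j+1}).$$

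This proves (8).

Integrating (6) along the segment from $y(\xi')$ to $p_j$, we find $|\Phi(p_j)|\ge\frac12g(u_j+b)\,|p_j-y(\xi')|$. Together with (8) this gives

$$|p_j-y(\xi')|\le u_j-b .$$

Put $\vartheta_j=(u_j-b)/(u_j+b)$. We have $\vartheta_0\le1-\sigma/2$. Since $gb\ge\sigma/2$, we also have $\omega_j\le\omega=\exp(-\sigma K/2)$. By (7), $\vartheta_{j+1}\le\vartheta_j^2+\omega$. Squaring has Lipschitz constant $2$ on $[0,1]$, so

$$\vartheta_j\le\vartheta_0^{2^j}+(2^j-1)\omega\le\exp(-\sigma2^{j-1})+2^j\omega .$$

Let $J$ be the least integer with $\sigma2^{J-1}\ge\ln(4/\beta)$, and then let $K$ be the least integer with $2^J\omega\le\beta/4$. Thus $J=\log_2(1/\sigma)+O(\log s)$ and $K=O(s2^s)$. We obtain $\vartheta_J\le\beta/2$, and hence

$$u_J-b=\frac{\xi'\vartheta_J}{1-\vartheta_J}\le\beta\xi' .$$

The point $x'=p_J$ has the properties stated in 1°.

Finally, $|E_J|\le1-\sigma/2$. Take $P$ from 2.2 with $l=\lceil\log_2(2/\sigma)\rceil$ and $\nu=2s+4$. Form $E_J$ and put $R'=P(E_J)R$. Then $1-R'F'(x')=1-P(E_J)(1-E_J)$ has norm at most $\beta$, which proves 2°. ∎

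**3.3. Theorem.** *Let $s\ge2$ be an integer, and let $\xi>0$ satisfy $a\le\xi<\xi_0$. Put $n=\log_2(\xi_0/\xi)$ and $q=n/s+1$. There is a process, depending only on $e_0,g_0,r_0,s,\xi$, which yields for every admissible triple a point $x$ with*

$$|x-x_*|\le2\xi-a .$$

*With a constant $C$ depending only on $e_0$, it uses at most*

1° $\max(n-s,0)+Cq\log s$ *multiplications,*

2° $n+Cq\log s$ *evaluations each of $f$ and $f'$,*

3° $Cqs^22^s$ *vector operations.*

*If $\xi=a>0$, then for every integer $t\ge0$ the error can be reduced to $2^{-2^t}a$ by at most $s+2t+C\log s$ further multiplications and $2t$ further vector operations.*

Proof. Form $H$ and apply 2.2 to $E=1-F'(0)$, whose norm is at most $e_0^2$. This gives a pair $[0,R]\in M(\xi_0)$ at the cost of $O(\log s)$ multiplications, with a constant depending on $e_0$.

Pass from $\xi_0$ to $\xi$ by $\lceil n/s\rceil$ applications of 3.2, taking $\sigma=2^{-s}$ in all of them except possibly the first. In the last one omit the computation of $R'$. The counts follow by addition, and by 3.1 the error is at most $\beta\xi+\xi-a$.

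If $\xi=a>0$, compute the last $R'$ as well and continue with (1), starting from the operator $R'H$. Suppose that at some step

$$|x-x_*|\le\theta^2a,\qquad|1-RF'(x)|\le\theta,\qquad\theta\le\tfrac1{16}.$$

Initially this holds with $\theta=\frac1{16}$. The next operator $R^+$ satisfies $|1-R^+F'(x)|\le\theta^2$, and hence $|R^+|\le2/a$ by (5). For the next point $x^+$ we obtain

$$|x^+-x_*|\le2\theta^4a,\qquad|1-R^+F'(x^+)|\le\theta^2+2(\theta^2+2\theta^4)\le4\theta^2 .$$

Thus the same conditions hold with $4\theta^2$ in place of $\theta$, and the last assertion follows. ∎

Taking $s$ so large that $Cs^{-1}\log s<\delta$, we obtain statement (a) of the introduction.

## 4. THE LOWER BOUND

Let $\mathcal T$ be the set of *trees* generated from a symbol $\bullet$ by the two rules which form $[\sigma]$ from $\sigma$ and $[\sigma,\tau]$ from $\sigma,\tau$. We call $\sigma$ and $\tau$ the *branches* of the new tree. On $X=Y=\ell^1(\mathcal T)$, with unit vectors $\delta_\tau$, define a linear mapping $S$ and a bilinear mapping $Q$, both of norm one, by

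$$S\delta_\sigma=\delta_{[\sigma]},\qquad Q(\delta_\sigma,\delta_\tau)=\delta_{[\sigma,\tau]} .$$

Put $k=g_0/(1+e_0)$, $c_0=r_0/(1+e_0)$, $x_0=0$, $G=1$ and

$$f(x)=x-c_0\delta_\bullet-e_0Sx-\tfrac12k\,Q(x,x). \tag{9}$$

Then $f'$ has Lipschitz constant $k$ and $H=1+e_0S$, so (2) holds.

The equation $f(x)=0$ determines the coordinates of $x$ recursively. They are the *weights*

$$\pi(\bullet)=c_0,\qquad\pi([\sigma])=e_0\pi(\sigma),\qquad\pi([\sigma,\tau])=\tfrac12k\,\pi(\sigma)\pi(\tau).$$

The weight of a set will be the sum of the weights of its elements. Observe that $k\xi_0=1-e_0$ and

$$c_0+e_0t+\tfrac12kt^2-t=\tfrac12k\bigl((\xi_0-t)^2-a^2\bigr). \tag{10}$$

The weights of the sets of trees of bounded height are the iterates of $t\mapsto c_0+e_0t+\frac12kt^2$ starting at $0$. They increase to the smaller root of (10). Hence $x_*=\pi$ and $\pi(\mathcal T)=\xi_0-a$.

A *letter* is one of the mappings

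$$\tau\mapsto[\tau],\qquad\tau\mapsto[\sigma,\tau],\qquad\tau\mapsto[\tau,\sigma].$$

The first has weight $e_0$, and the other two have weight $\frac12k\pi(\sigma)$. A *word* is a finite, possibly empty, sequence of letters, and its weight is the product of their weights. A word $w$ acts on trees by composition, the last letter first, and $\pi(w\tau)=\pi(w)\pi(\tau)$. It acts on $X$ by $\delta_\tau\mapsto\delta_{w\tau}$. For $\mathcal X\subset\mathcal T$, let $\Lambda(\mathcal X)$ consist of the first letter and of those letters for which $\sigma\in\mathcal X$.

Let $\mathcal X$ be a finite set of trees and $\mathcal W$ a finite set of words in the letters of $\Lambda(\mathcal X)$. We say that $(\mathcal X,\mathcal W)$ *covers* a process if the following conditions hold.

1° $\mathcal X$ contains the branches of each of its trees.

2° $\mathcal W$ contains the empty word, all letters of $\Lambda(\mathcal X)$, and every segment of consecutive letters of each of its words.

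3° Every vector obtained is supported in $\mathcal X$, and every operator obtained is a linear combination of words of $\mathcal W$.

With such a pair we associate the numbers

$$u=1-\pi(\Lambda(\mathcal X))=k\,(\xi_0-\pi(\mathcal X)),\qquad g=\pi(\mathcal W).$$

Here $g\ge1$, and $u>0$ because $\mathcal X$ is finite.

**4.1.** *Suppose $(\mathcal X,\mathcal W)$ covers a process for the mapping* (9). *Then $gu\le1$, and the same pair covers the process after a free operation. After a multiplication there is a covering pair with*

$$u'=u,\qquad g'=g(2-gu).$$

*After a vector operation there is a covering pair with*

$$u\bigl(1-\tfrac12gu\bigr)\le u'\le u,\qquad g'=g+u-u'.$$

Proof. Write $\Lambda=\Lambda(\mathcal X)$. If $x$ is supported in $\mathcal X$, then $f'(x)$ is a linear combination of the empty word and of letters of $\Lambda$. This settles the free operations.

The set $\mathcal W\Lambda$ has weight $g(1-u)$. It contains all nonempty words of $\mathcal W$, whose weight is $g-1$. Hence $\mathcal B=\mathcal W\Lambda\setminus\mathcal W$ has weight $1-gu$, and in particular $gu\le1$.

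For a multiplication, keep $\mathcal X$ and take $\mathcal W'=\mathcal W\cup\mathcal W\Lambda\mathcal W$. This set satisfies 2° and contains $\mathcal W\mathcal W$, so the new pair covers the process. Suppose that $w_1\ell w_2\notin\mathcal W$, where $w_1,w_2\in\mathcal W$ and $\ell\in\Lambda$. The shortest initial segment of this word which is not in $\mathcal W$ belongs to $\mathcal B$ and is longer than $w_1$. The rest is a final segment of $w_2$ and so belongs to $\mathcal W$.

Conversely, a word of $\mathcal B\mathcal W$ lies in $\mathcal W'\setminus\mathcal W$. Its factor in $\mathcal B$ is determined uniquely, as its shortest initial segment outside $\mathcal W$. Therefore $g'=g+(1-gu)g$.

For a vector operation, let $\mathcal M$ be the set of trees outside $\mathcal X$ all of whose branches lie in $\mathcal X$; this includes $\bullet$ if $\bullet\notin\mathcal X$. By 1°, the weight of $\mathcal M$ is the expression (10) at $t=\pi(\mathcal X)$. Hence $k\pi(\mathcal M)\le\frac12u^2$. Take

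$$\mathcal X'=\mathcal X\cup\mathcal W\mathcal M,\qquad\mathcal W'=\mathcal W\cup\Lambda(\mathcal X').$$

Conditions 1° and 2° are preserved. If $x$ is supported in $\mathcal X$, then $f(x)$ is supported in $\mathcal X\cup\mathcal M\subset\mathcal X'$.

Now let $w\in\mathcal W$, $\tau\in\mathcal X$ and $w\tau\notin\mathcal X$. Apply the letters of $w$ to $\tau$ one after another. The first tree to leave $\mathcal X$ belongs to $\mathcal M$, and the letters not yet applied form a word of $\mathcal W$. Thus $w\tau\in\mathcal W\mathcal M$, and 3° is preserved as well. Finally,

$$u-u'\le kg\,\pi(\mathcal M)\le\tfrac12gu^2,$$

and the letters added to $\mathcal W$ have weight $u-u'$. ∎

A multiplication can thus double $g$ only approximately, and only if $gu$ is small. But when $gu$ is small, a vector operation achieves little. The next theorem makes this conflict quantitative.

**4.2. Theorem.** *Let a process for the mapping* (9) *use $N$ multiplications and at most $V$ vector operations. Its operations and coefficients may depend on $f$ in any way. Put $W=V+(1-e_0^2)^{-1}$. Then every vector $x$ obtained satisfies*

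$$|x-x_*|+a\ \ge\ \frac{\xi_0}{3W}\;2^{-N}\exp\frac{N^2}{4W+2N}. \tag{11}$$

Proof. At the start, the process is covered by $\mathcal X=\emptyset$ together with the set $\mathcal W$ which consists of the empty word and the letter $\tau\mapsto[\tau]$. For this pair $u=1-e_0$ and $g=1+e_0$. Follow the process by means of 4.1, and consider the quantity $v=1/(gu)\ge1$, whose initial value is $(1-e_0^2)^{-1}$.

A vector operation gives

$$v'\le\frac{2v^2}{2v-1}\le v+1,\qquad g'\le g\exp(u-u').$$

A multiplication gives

$$v'=\frac{v^2}{2v-1}\le v-\frac{v-1}2,\qquad g'=g\Bigl(2-\frac1v\Bigr)\le2g\exp\Bigl(-\frac1{2v}\Bigr).$$

Let $v_1,\dots,v_N$ be the values of $v$ just before the multiplications. The final value of $v$ is positive and at most $W-\frac12\sum(v_i-1)$. Hence it is at most $W$, and $\sum v_i\le2W+N$. By the Cauchy–Schwarz inequality,

$$\sum_i\frac1{v_i}\ge\frac{N^2}{2W+N}.$$

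The total decrease of $u$ is less than $1$, so the final value of $g$ satisfies

$$g\le3(1+e_0)\,2^N\exp\Bigl(-\frac{N^2}{4W+2N}\Bigr).$$

Since $x$ is supported in the final set $\mathcal X$,

$$|x-x_*|+a\ge\pi(\mathcal T)-\pi(\mathcal X)+a=\frac uk=\frac{1+e_0}{g_0\,g\,v}.$$

As $1/g_0\ge\xi_0$, this proves (11). ∎

The pairs constructed in 4.1 cover the results of all operations of the given kind at once. Hence (11) remains true if any number of simultaneous multiplications, or of simultaneous vector operations, is counted as one.

We can now compare the two bounds. Fix $e_0,g_0,r_0$ with $a=0$. Let $N(n,V)$ be the least $N$ with the following property: for every admissible triple, some process with at most $N$ multiplications and at most $V$ vector operations yields a point within $2^{-n}\xi_0$ of $x_*$. If there is no such $N$, put $N(n,V)=\infty$.

**4.3. Theorem.** *In the limiting case $(1-e_0^2)^2=2g_0r_0$ the following assertions hold as $n\to\infty$.*

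1° *If $V=V(n)\le2^n$ and $V/n\to\infty$, then*

$$N(n,V)=n-\log_2V+o(n).$$

2° *For every $p>0$ and all sufficiently large $n$,*

$$N(n,pn)\ge\Bigl(1+\frac1{3p+2}\Bigr)n .$$

3° *There are constants $C'$ and $p_0$, depending only on $e_0$, such that for every $p\ge p_0$ and all sufficiently large $n$,*

$$N(n,pn)\le\Bigl(1+C'\,\frac{\log\log p}{\log p}\Bigr)n .$$

*In particular, if $V=2^{o(n)}$, then $N(n,V)/n\to1$ if and only if $V/n\to\infty$. The upper bounds are attained by processes which do not depend on the triple, and the lower bounds hold already for the mapping* (9).

Proof. By (11), a process which reaches the error $2^{-n}\xi_0$ for the mapping (9) satisfies

$$N\ge n-\log_2(3W)+\frac{N^2}{(4W+2N)\ln2}. \tag{12}$$

Dropping the last term gives the lower bound in 1°.

If $V\le pn$, dropping that term gives $N\ge n-O(\log n)$. The term increases with $N$, so substituting this estimate back into (12) yields

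$$N\ge n+\frac n{(4p+2)\ln2}-O(\log n).$$

Since $(4p+2)\ln2<3p+2$, assertion 2° follows.

For the upper bounds, apply 3.3 with $\xi=2^{-n-1}\xi_0$ and $2\le s\le n$. The process uses at most $3Cns2^s$ vector operations and at most

$$n+1-s+3Cn\,\frac{\log s}s$$

multiplications. In 1°, take the largest $s\le n$ with $3Cns2^s\le V$. Then $s\to\infty$ and $s\ge\log_2V-O(\log n)$, which gives the required bound. In 3°, take the largest $s$ with $3Cs2^s\le p$. For large $p$ it satisfies $s\ge\frac12\log_2p$, and the bound follows.

The final equivalence follows from 1° and from 2° applied along a subsequence. ∎

The constants in 3.3 and 4.2 do not depend on $g_0$ or $r_0$. The same proof therefore applies when $e_0$ is fixed, $a=2^{-n}\xi_0$, and the required error is $a$.

The results concern exact arithmetic and are asymptotic. The constants in 2.2 are large, and the example (9) is infinite-dimensional, so no lower bound is asserted in a fixed finite dimension. Two questions are left open here. We have not determined the order in $p$ of the excess over $n$, which 4.3 places between $n/p$ and $n\log\log p/\log p$, up to constant factors. Nor have we tried to reduce the two multiplications per step in the quadratically convergent phase, which follows when $a>0$.
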